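# Sharp Rates and Asymptotic Normality in the Approximate Factor Model with S-vine Copula Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Li (2025) let the factors of an approximate factor model follow a stationary vine (S-vine) copula with unknown margins. They prove that the factor rotation and the copula parameter are estimated consistently when the number of series $N$ grows faster than the sample size $T$. We determine how large $N$ has to be. First, their likelihood estimator, with two small changes to its kernel term, is consistent whenever $N,T\to\infty$. Second, a minimum-distance refinement of it converges at the rate $T^{-1/2}+N^{-(q+1)/2}$. Here $q=0$ if the errors are only uncorrelated with the factors, $q=1$ if they have conditional mean zero, and $q\ge2$ if the panel splits into $q$ groups with conditionally orthogonal errors. The refined estimator is root-$T$ asymptotically normal when $N^{q+1}/T\to\infty$. Third, the exponent is sharp for every $q$: we construct observationally equivalent models whose copula parameters differ by a multiple of $N^{-(q+1)/2}$.

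*Keywords:* Bias correction, Factor rotation, Lower bound, Principal component analysis, Semiparametric copula model

*JEL Classification:* C14, C32, C38, C55.

## 1. Introduction

### 1.1. Background

Factor models reduce a large panel to a few common series, and copulas describe how those series move together and over time. Han and Li (2025) combine the two. They observe
$$X_t=\Lambda F_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $X_t\in\mathbb R^N$ and the $K$ factors $F_t$ follow a parametric S-vine copula with unknown margins. Principal component analysis (PCA) recovers $F_t$ only up to an invertible matrix, and linear maps do not preserve a vine structure. Han and Li therefore estimate an oblique rotation together with the copula parameter, using a likelihood built from ranks and kernel density estimates.

Their main theorem assumes
$$T^{1+4/\delta}\ll N\ll\exp(T^{1/5}),\tag{1.2}$$
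where $\delta>2$ is a moment order. It states that both estimators are consistent and that the rotated factors have uniform error
$$O_P\Big((\log T)^{1/2}\big\{(\log N/T)^{1/2}+T^{2/\delta}N^{-1/2}\big\}\Big).\tag{1.3}$$
It gives no rate or limit law for the parameters. Condition (1.2) also excludes long panels, such as the one in their application, where $N=485$ and $T=753$.

### 1.2. Literature review

For observed series, Chen and Fan (2006) and Nagler et al. (2022) prove asymptotic normality of rank-based estimators in Markov copula and S-vine models. Ma and Sun (2007) propose to estimate an unmixing matrix when the sources are linked by a copula. Chen and Bickel (2006) give a root-$T$ theory for independent sources. None of these settings involves factor estimation error.

With estimated factors, the standard condition for root-$T$ inference is $\sqrt T/N\to0$. It is used for factor-augmented regressions by Bai and Ng (2006), and for nonlinear parametric factor dynamics by Barigozzi and D'Innocenzo (2026). Gonçalves and Perron (2014) study the regression bias that appears when $\sqrt T/N$ has a positive limit. We know of no rate or limit law for the rotation and copula parameter in (1.1).

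Our bias correction builds on the use of Taylor expansions with independent copies of a noisy estimate, as in Koltchinskii and Li (2023) and Bonhomme et al. (2026). The symmetric version used here is the polar form of Ramshaw (1989). Evdokimov and Zeleneev (2023) correct finite-dimensional moment conditions for small measurement errors, under a rate condition analogous to ours. In the present problem the noisy copies must first be constructed from the panel. The moment conditions also depend nonlinearly on the unknown distribution functions of unknown projections.

### 1.3. Contribution

We prove three results. Theorem 3.2 gives consistency of the likelihood estimator with no relation between $N$ and $T$. Theorem 3.3 gives the following rates for a refinement of that estimator, and it also improves (1.3).

| Idiosyncratic errors | Rate | Root-$T$ normal if |
|---|---|---|
| Uncorrelated with the factors, as in Han and Li | $T^{-1/2}+N^{-1/2}$ | $N\gg T$ |
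| Mean zero given the factors | $T^{-1/2}+N^{-1}$ | $N\gg T^{1/2}$ |
| Conditionally orthogonal across $q$ groups | $T^{-1/2}+N^{-(q+1)/2}$ | $N\gg T^{1/(q+1)}$ |

The last row passes the $\sqrt T/N\to0$ barrier. With cross-sectionally independent errors, smooth margins and enough moments, any power $N=T^\epsilon$ suffices. Theorem 3.4 gives a lower bound that matches every row.

### 1.4. Organization of the Paper

Section 2 defines the model and the estimators, and Section 3 states the asymptotic results. Section 4 verifies the conditions for Frank vines, and Section 5 concludes. The main proofs are in Appendix A and the supporting lemmas in Appendix B. Appendix C treats identification of the rotation.

We write $\|\cdot\|$ for Euclidean and operator norms, $\iota_j$ for the $j$th unit vector, and $C,c$ for positive constants free of $N$ and $T$. The number of factors $K$ and the Markov order $p$ are fixed and known. Put $d=K(p+1)$ and $n=T-p$. For a sequence $v_t$, let
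$$\underline v_t=(v_t^\top,\dots,v_{t+p}^\top)^\top,\qquad \mathbb P_nv_t=\frac1n\sum_{t\le n}v_t,\qquad \|v\|_{T,k}=\Big(\frac1T\sum_{t\le T}\|v_t\|^k\Big)^{1/k}.$$
The coordinates of $x\in\mathbb R^d$ are $x_{js}$, with $1\le j\le K$ and $0\le s\le p$. A $K\times K$ matrix acts on each of the $p+1$ blocks of $x$. For $G=(G_1,\dots,G_K)$, the vector $G(x)$ has entries $G_j(x_{js})$.

## 2. Model and Estimation Procedure

### 2.1. Model setting: S-vine factors and orthogonal errors

Let $\Theta$ be compact. For $\theta\in\Theta$, let $C_\theta$ be the copula of $p+1$ consecutive vectors in a Markovian S-vine model of order $p$ (Nagler et al., 2022). We regard $C_\theta$ as a distribution function on $\mathbb R^d$. Its density $c_\theta$ is a product of pair-copula densities, and edges that are time shifts of each other share a pair copula. Let $\ell_\theta(u)$ be the log conditional density of the last block given the others. It is the sum of the log pair-copula densities over one edge from each shift class.

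**Definition 1.** The factors *follow the model with parameter $\theta_0$* if $\{F_t\}$ is a stationary Markov process of order $p$ with continuous margins $G_j$, and $\underline F_t$ has distribution function $C_{\theta_0}(G(x))$.

Let $q\ge0$ be an integer and put $m=\max(q,1)$. We are given $m$ disjoint groups of series, with loadings $\Lambda_l$ and errors $\varepsilon_t^{(l)}$. When $m=1$, the group is the whole panel.

**Definition 2.** The errors are *orthogonal of order $q$* if $E[\varepsilon_tF_t^\top]=0$ and
$$E\big[\varepsilon_{i_1t_1}\cdots\varepsilon_{i_kt_k}\mid\{F_s\}\big]=0$$
whenever $1\le k\le q$ and the series $i_1,\dots,i_k$ lie in distinct groups.

Order zero is the assumption of Han and Li. Order $q$ holds if, given the factors, the errors are centred and independent across $q$ groups. Dependence within groups, serial dependence and factor-driven volatility are all allowed.

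### 2.2. Estimation procedure: PCA, maximum likelihood and corrected moments

Let $Z_{lt}$ be the PCA factor estimate from group $l$, normalised by $T^{-1}\sum_tZ_{lt}Z_{lt}^\top=I_K$. We align the groups by instrumental variables, a device that goes back to Madansky (1964). Put $\hat F_t^{(1)}=Z_{1t}$ and, for $l\ge2$,
$$\hat F^{(l)}_t=\Big(\sum_sZ_{1s}Z_{l's}^\top\Big)\Big(\sum_sZ_{ls}Z_{l's}^\top\Big)^{-1}Z_{lt}.\tag{2.1}$$
Here $l'\notin\{1,l\}$ if $q\ge3$, and $l'=l$ if $q=2$.

The average $\hat F_t=m^{-1}\sum_l\hat F_t^{(l)}$ is linear in $X_t$, say $\hat F_t=\hat\Upsilon X_t$. Put $R=\hat\Upsilon\Lambda$, so that $\hat F_t=RF_t+\hat\Upsilon\varepsilon_t$. The rotation to be estimated is $R^{-1}$.

Let $\hat Q=I_K$ if $m=1$. Otherwise let $\hat Q$ be the average of $T^{-1}\sum_t\hat F_t^{(k)}\hat F_t^{(l)\top}$ over ordered pairs $k\ne l$. The admissible rotations are
$$\mathcal H=\{H:\ H\hat QH^\top\text{ has unit diagonal}\}.$$
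For $q\le1$ these are the ordinary PCA estimate and the unit-norm rotations of Han and Li.

Set $b=\min(N,T)^{-1/4}$. For $H\in\mathcal H$, let $\hat g_j$ be the density estimate of the series $(H\hat F_t)_j$ with kernel $W$ and bandwidth $b$. Let $\hat U_{jt}$ be its ranks divided by $T+1$, with ties broken by date. The log-likelihood is
$$\hat L(H,\theta)=\log|\det H|+\frac1T\sum_{j=1}^K\sum_{t=1}^T\log\hat g_j\big((H\hat F_t)_j\big)+\frac1T\sum_{t=1}^n\ell_\theta(\underline{\hat U}_t).\tag{2.2}$$
Apart from the terms for the first $p$ dates, this differs from Han and Li's criterion in two ways. The bandwidth has their order $T^{-1/4}$ when $N\ge T$, and is wider otherwise. We also keep observation $t$ in $\hat g_j$, because with a compactly supported kernel one isolated observation makes the leave-one-out criterion $-\infty$.

To remove the effect of factor estimation error, we correct sample averages. For a smooth $\varphi$ on $\mathbb R^d$ and points $y_1,\dots,y_m$ with mean $\bar y$, define
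$$\mathcal B\varphi(y_1,\dots,y_m)=\sum_{S\subset\{1,\dots,q\}}w_{|S|}\,D^{|S|}\varphi(\bar y)[\,y_l-\bar y:l\in S\,],\qquad w_k=\frac{(q-k)!}{q!}.\tag{2.3}$$
This equals $\varphi(\bar y)$ for $q\le1$. For $q=2$ it equals $\varphi(\bar y)-\frac18D^2\varphi(\bar y)[y_1-y_2,y_1-y_2]$. The corrected average is
$$\tilde{\mathbb P}_H\varphi=\mathbb P_n\,\mathcal B\varphi\big(H\underline{\hat F}^{(1)}_t,\dots,H\underline{\hat F}^{(m)}_t\big).$$

Let $\kappa$ be a symmetric $C^\infty$ function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,2m+1$. The corrected margins are
$$\tilde G_j(z;H)=\tilde{\mathbb P}_H\varphi_{j,z},\qquad\varphi_{j,z}(x)=\int_{-\infty}^{(z-x_{j0})/b}\kappa(v)\,dv.$$

Finally, fix a finite vector $\phi$ of $C^\infty$ test functions with compact support in $\mathbb R^d$. Let $\phi^\sharp$ be $(-1)^d$ times its mixed derivative in all $d$ coordinates. Then $E\phi(Y)=\int\phi^\sharp(x)P(Y\le x)\,dx$ for every random vector $Y$. Hence
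$$\Psi(H,\theta)=\tilde{\mathbb P}_H\phi-\int\phi^\sharp(x)\,C_\theta\big(\tilde G(x;H)\big)\,dx\tag{2.4}$$
compares the corrected sample mean of $\phi$ with its mean under the fitted model.

### 2.3. Summary and further discussion

**Step 1:** Compute the aligned PCA estimates (2.1).

**Step 2:** Maximise (2.2) over $\mathcal H\times\Theta$ to obtain $(\check H,\check\theta)$.

**Step 3:** Let $(\hat H,\hat\theta)$ minimise
$$\|\Psi(H,\theta)\|+b\big(\|H-\check H\|+\|\theta-\check\theta\|\big)\tag{2.5}$$
over $\mathcal H\times\Theta$, and estimate the factors by $\tilde F_t=\hat H\hat F_t$.

The penalty in (2.5) keeps the solution near the likelihood estimate but does not affect its limit law. The test functions therefore need to identify the parameters only locally.

## 3. Asymptotics

Limits are taken along an arbitrary sequence with $N,T\to\infty$. The loadings and the law of the errors may change along the sequence. Except in Theorem 3.4, the law of $\{F_t\}$ is fixed.

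**Assumption 1.** There are constants $M$, $\delta>2m$ and $r\ge\delta$, with $1/r+1/\delta<1/2$, such that the following hold.

(i) $\{(F_t,\varepsilon_t)\}$ is strictly stationary. Its $\alpha$-mixing coefficients, and the $\beta$-mixing coefficients of $\{F_t\}$, are at most $Me^{-k/M}$ at lag $k$.

(ii) The eigenvalues of each $\Lambda_l^\top\Lambda_l/N$ lie in $[1/M,M]$.

(iii) $E\|F_t\|^r\le M$ and $E|\varepsilon_{it}|^r\le M$. The matrix $\Sigma_F=E[F_tF_t^\top]$ is positive definite and normalised to have unit diagonal.

(iv) $E\|N^{-1/2}\Lambda_l^\top\varepsilon^{(l)}_t\|^\delta\le M$ and $\|E[\varepsilon_t\varepsilon_t^\top]\|\le M\sqrt N$.

(v) The errors are orthogonal of order $q$.

For $q=0$ this is weaker than Assumption 1(i)–(v) of Han and Li. In particular, letting $|s-t|$ grow in the second bound of their part (v) gives $\|E[\varepsilon_t\varepsilon_t^\top]\|_F^2=O(N)$. We need neither sub-Gaussian tails nor distinct eigenvalues.

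Put
$$\varrho=T^{-1/2}+N^{-(q+1)/2}.$$
Call a quantity *negligible* if it is $o_P(T^{-1/2})+O_P(N^{-(q+1)/2})$. A bar denotes an average over groups, and $\omega_t=\|F_t\|+N^{-1/2}\|\varepsilon_t\|$.

**Proposition 3.1.** *Under Assumption 1, $R$ and $R^{-1}$ are $O_P(1)$, and*
$$e_{lt}:=R^{-1}\hat F_t^{(l)}-F_t=\eta_{lt}+\zeta_{lt}.$$
*Here $\eta_{lt}$ is a non-random linear function of $\varepsilon_t^{(l)}$, and the following hold.*

*(i) $\|\eta_{lt}\|_{L^\delta}\le CN^{-1/2}$, and $\|\zeta_{lt}\|\le O_P(b^2)\,\omega_t$ uniformly in $t$.*

*(ii) $\|\bar\zeta\|_{T,2}$ and $b^2\|\zeta_l\|_{T,2}$ are negligible.*

*(iii) $R^{-1}\hat QR^{-\top}-T^{-1}\sum_tF_tF_t^\top$ is negligible.*

The likelihood step requires the next assumption.

**Assumption 2.** (i) $c_\theta(u)$ and $\ell_\theta(u)$ are continuous on $\Theta\times(0,1)^d$. For some $\gamma\in(0,1)$, $|\ell_\theta(u)|\le C\sum_{j,s}\{u_{js}(1-u_{js})\}^{-\gamma}$.

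(ii) $F_t$ has a density $f$ with $E|\log f(F_t)|<\infty$.

(iii) $W$ is a Lipschitz probability density supported in $[-1,1]$, with $W(0)>0$.

Part (i) holds for vines built from Gaussian, Student, Clayton, Gumbel, Frank and Joe copulas, on compact parameter sets where the densities are positive. To see this, put $\Delta(u)=-\log\{u(1-u)\}$. The formula for each of these densities gives $|\log c(u,v)|\le C\{\Delta(u)+\Delta(v)\}$. Integrating the resulting lower bound for $c$ shows that $\Delta(\int_0^uc(u',v)\,du')$ obeys a bound of the same form. Induction over the trees then gives $|\ell_\theta(u)|\le C\sum\Delta(u_{js})$.

Let $G_a$ and $g_a$ be the distribution function and density of $a^\top F_t$. For a matrix $A$ with rows $a_j^\top$, put $G_A=(G_{a_1},\dots,G_{a_K})$ and
$$L(A,\theta)=\log|\det A|+\sum_j\int g_{a_j}\log g_{a_j}+E\,\ell_\theta\big(G_A(A\underline F_t)\big).$$
Let $\mathcal A$ be the set of $A$ for which $A\Sigma_FA^\top$ has unit diagonal. Let $\mathcal M$ be the set of maximisers of $L$ on $\mathcal A\times\Theta$.

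**Theorem 3.2.** *Under Assumptions 1 and 2,*
$$\sup_{H\in\mathcal H,\ \det H\neq0,\ \theta\in\Theta}\big|\hat L(H,\theta)+\log|\det R|-L(HR,\theta)\big|\to_P0.\tag{3.1}$$
*If $(\check H,\check\theta)$ maximises $\hat L$ up to $o_P(1)$, the distance from $(\check HR,\check\theta)$ to $\mathcal M$ tends to zero in probability.*

*If the factors follow the model with parameter $\theta_0$, then $(I_K,\theta_0)\in\mathcal M$. In that case, for every $(A,\theta)\in\mathcal M$, the process $\{AF_t\}$ follows the model with parameter $\theta$.*

**Remark 1.** The first two claims allow misspecification and do not require bounded support. Like Han and Li, we now suppose that a convention on the signs and order of the factors singles out the true point of $\mathcal M$. Theorem 3.2 then gives
$$(\check HR,\check\theta)\to_P(I_K,\theta_0).\tag{3.2}$$
Proposition C.1 gives conditions under which signs and order are the only ambiguity. The next theorem holds for any initial estimator satisfying (3.2).

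Let $\mathcal I_j=\{z:0<G_j(z)<1\}$ and $g_j=G_j'$. Define
$$\chi_j(z)=\int_{-\infty}^z\sum_{s=0}^pE\big[\partial_{js}\phi(\underline F_0)\mid F_{js}=v\big]\,dv,\qquad\psi(x)=\phi(x)-\sum_{j=1}^K\chi_j(x_{j0}),$$
where the conditional expectations are computed from $c_{\theta_0}$. Let $J$ be the matrix with one column
$$\sum_{s=0}^pE\big[\partial_{js}\phi(\underline F_0)\{F_{ks}-E(F_{ks}\mid F_{js})\}\big]\tag{3.3}$$
for each ordered pair $j\ne k$, followed by the block $J_\theta=-E[\phi(\underline F_0)\nabla_\theta\log c_{\theta_0}(G(\underline F_0))^\top]$.

**Assumption 3.** (i) The factors follow the model with an interior parameter $\theta_0$. For $\theta$ near $\theta_0$, $c_\theta(u)$ is positive and $C^\infty$ in $(\theta,u)$ on the open cube.

(ii) $G_j$ has $m+1$ locally bounded derivatives on $\mathcal I_j$.

(iii) The support of $\phi$ lies in $(\mathcal I_1\times\dots\times\mathcal I_K)^{p+1}$, and $J$ has full column rank.

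Nothing is assumed about the copula scores near the boundary of the cube. All the families listed above therefore have the smoothness required in part (i).

**Theorem 3.3.** *Suppose that Assumptions 1–3 and (3.2) hold. Put $\hat A=\hat HR$, and let $\hat\vartheta$ stack the off-diagonal entries of $\hat A$ and the vector $\hat\theta-\theta_0$.*

*(i) We have*
$$\|\hat A-I_K\|+\|\hat\theta-\theta_0\|=O_P\big(T^{-1/2}+N^{-(q+1)/2}\big).$$

*(ii) If $N^{q+1}/T\to\infty$, then, with $J^+=(J^\top J)^{-1}J^\top$,*
$$\sqrt T\,\hat\vartheta=-J^+\frac1{\sqrt T}\sum_{t\le n}\{\psi(\underline F_t)-E\psi(\underline F_t)\}+o_P(1),\tag{3.4}$$
$$\sqrt T(\hat A_{jj}-1)=-\frac1{2\sqrt T}\sum_{t\le T}(F_{jt}^2-1)-\sum_{k\ne j}\Sigma_{F,jk}\sqrt T\hat A_{jk}+o_P(1).\tag{3.5}$$
*Hence $\sqrt T(\hat A-I_K,\hat\theta-\theta_0)$ is asymptotically normal with mean zero. In particular, $\sqrt T\hat\vartheta\to_d\mathcal N(0,J^+\Omega J^{+\top})$, where $\Omega=\sum_{t\in\mathbb Z}\operatorname{Cov}(\psi(\underline F_0),\psi(\underline F_t))$.*

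*(iii) We have*
$$\max_{t\le T}\|\tilde F_t-F_t\|=O_P\big(T^{1/r}T^{-1/2}+T^{1/\delta}N^{-1/2}\big).$$
*If $F_t$ and the $\varepsilon_{it}$ are uniformly sub-Gaussian, $T^{1/r}$ can be replaced by $(\log T)^{1/2}$.*

**Remark 2.** The limit in (ii) involves neither the loadings, the errors nor $q$. It is the limit that would hold in a panel without noise. Compared with (1.3), part (iii) removes $\log N$ and replaces $(\log T)^{1/2}T^{2/\delta}$ by $T^{1/\delta}$.

For the lower bound it is enough to consider a submodel.

**Assumption 4.** The factors follow the model with parameter $\theta_0$, and the following hold.

(i) For some unit vector $v$ and all small $|\tau|$, the parameter $\theta_0+\tau v\in\Theta$ gives serially independent factors. The corresponding copula density of $F_t$ is positive and $C^\infty$ in $(\tau,u)$ on the closed cube $[0,1]^K$.

(ii) Each $g_j$ is $C^\infty$ on $\mathcal I_j$, and $g_j\ge c\min(G_j,1-G_j)$.

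(iii) No non-constant polynomial $P$ of degree at most $q$ satisfies $E[\partial_jP(F_t)\mid F_{jt}]=0$ for all $j$.

Part (iii) is automatic for $q\le1$. Section 4 gives an example in which it holds for every $q$.

**Theorem 3.4.** *Fix $q\ge0$ and a factor law satisfying Assumption 4. There is $c>0$ such that the following hold for all large $N$ and $T$.*

*(i) There are two panels with exactly the same law of $\{X_t\}_{t\in\mathbb Z}$, whose factors follow the model with parameters*
$$\theta_0\qquad\text{and}\qquad\theta_0+cN^{-(q+1)/2}v.$$
*Both have smooth margins and satisfy Assumption 1 with order $q$, with constants free of $N$. In the first panel the factors have the given law, and the errors are Gaussian, independent of the factors and independent across groups.*

*(ii) For every estimator $\bar\theta$ there is a correctly specified panel, with smooth margins and satisfying Assumption 1 in the same way, whose parameter $\theta$ obeys $P(\|\bar\theta-\theta\|\ge c\varrho/4)\ge1/4$.*

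**Remark 3.** By part (i), even an infinitely long sample leaves an ambiguity of order $N^{-(q+1)/2}$. If $N^{q+1}/T$ stays bounded, no estimator can be root-$T$ asymptotically normal with mean zero in both panels. In this sense the growth condition in Theorem 3.3(ii) is necessary.

## 4. Example: Frank vines

The main simulation design of Han and Li has two factors, Frank pair copulas and normal margins. They examine its identifiability numerically. The next result, proved in Appendix C, settles that question and verifies our conditions.

**Corollary 4.1.** *Let $K=2$, let all pair copulas be Frank, and let the margins be standard normal. Suppose that $\theta_0$ is interior and that the copula linking $F_{1t}$ and $F_{2t}$ has a nonzero parameter.*

*(i) Assumptions 2(i)–(ii) and 3 hold for every $q$, with a suitable $\phi$. Every $(A,\theta)\in\mathcal M$ has $A$ equal to a signed permutation matrix, and $A=I_2$ forces $\theta=\theta_0$.*

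*(ii) If the serial parameters are zero, Assumption 4 holds for every $q$.*

Thus there are models to which the upper and lower bounds both apply, for every $q$.

## 5. Conclusion

Consistency in the S-vine factor model needs no relation between $N$ and $T$. Root-$T$ normality needs $N\gg T^{1/(q+1)}$, where $q$ is the order of orthogonality of the errors, and this threshold is sharp.

The results have three limits. The rate and limit law concern the refined estimator under a fixed, correctly specified factor law, and we do not claim semiparametric efficiency. The lower bound concerns the class in Definition 2, so a smaller class of errors might allow a faster rate. Outside the families covered by Appendix C, identification and the rank condition remain assumptions.

## Appendix A. Proofs of the main results

Note that $\varrho\le2b^2$, and that terms of order $o_P(\varrho)$ or $O_P(b^{2m+2})$ are negligible. Assumption 1 implies $r>4$ and $\|\omega_t\|_{L^r}\le C$.

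Let $v_t$ be a non-random function of $(\underline F_t,\underline\varepsilon_t)$, and let $k>2$. Davydov's inequality $|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/k}\|U\|_{L^k}\|V\|_{L^k}$ gives
$$\operatorname{Var}(\mathbb P_nv_t)\le C_kT^{-1}\|v_t\|_{L^k}^2.\tag{A.1}$$
The same bound holds for averages over $t\le T$.

**Proof of Proposition 3.1.** *Step 1: one group.* Drop the group index. Put $\Sigma_\varepsilon=E[\varepsilon_t\varepsilon_t^\top]$ and
$$\Sigma=\frac{\Lambda\Sigma_F\Lambda^\top+\Sigma_\varepsilon}N,\qquad\hat\Sigma=\frac1{NT}\sum_tX_tX_t^\top,\qquad\hat\Sigma_\varepsilon=\frac1{NT}\sum_t\varepsilon_t\varepsilon_t^\top.$$
Since $\sum_i\|X_{it}\|_{L^r}^2\le CN$, applying (A.1) to each entry gives $E\|\hat\Sigma-\Sigma\|_F^2\le C/T$. In the same way, $\|\hat\Sigma_\varepsilon\|\le MN^{-1/2}+O_P(T^{-1/2})=o_P(1)$.

Let $V$ and $\mathsf D$ contain the leading $K$ eigenvectors and eigenvalues of $\Sigma$, and put $B=V^\top\Lambda/\sqrt N$. Hats denote the versions for $\hat\Sigma$. By Weyl's inequality, $\mathsf D$ and $\mathsf D^{-1}$ are bounded, and the other eigenvalues of $\Sigma$ are $O(N^{-1/2})$. As $\mathsf D=B\Sigma_FB^\top+O(N^{-1/2})$, the matrices $B$ and $B^{-1}$ are bounded too.

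From $V^\top=\mathsf D^{-1}V^\top\Sigma$ we get
$$V^\top\varepsilon_t=\mathsf D^{-1}\big\{B\Sigma_FN^{-1/2}\Lambda^\top\varepsilon_t+N^{-1}V^\top\Sigma_\varepsilon\varepsilon_t\big\},$$
which is bounded in $L^\delta$ by Assumption 1(iii)–(iv). Hence $\eta_t=B^{-1}V^\top\varepsilon_t/\sqrt N$ satisfies $\|\eta_t\|_{L^\delta}\le CN^{-1/2}$ and $\|\eta_t\|\le C\omega_t$.

By the Davis–Kahan theorem (Yu et al., 2015, Theorem 2), there is an orthogonal $O$ for which $\|\hat VO-V\|_F$ is at most $2^{3/2}\|\hat\Sigma-\Sigma\|_F$ divided by the $K$th eigenvalue gap of $\Sigma$. The matrix $\hat B^{-1}\hat V^\top$ is unchanged when $\hat V$ is replaced by $\hat VO$. Therefore $\Xi=\hat B^{-1}\hat V^\top-B^{-1}V^\top$ has norm $O_P(T^{-1/2})$.

The PCA estimate is $\hat{\mathsf D}^{-1/2}\hat V^\top X_t/\sqrt N$. Restoring the group index, we obtain
$$Z_{lt}=R_l(F_t+\eta_{lt}+\xi_{lt}),\qquad R_l=\hat{\mathsf D}^{-1/2}\hat B,\qquad\xi_{lt}=\Xi\varepsilon^{(l)}_t/\sqrt N.$$
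Here $R_l$ and $R_l^{-1}$ are $O_P(1)$, and
$$\|\xi_{lt}\|\le O_P(T^{-1/2})\,\omega_t,\qquad\|\xi_l\|_{T,2}^2\le K\|\Xi\|^2\|\hat\Sigma_\varepsilon\|=o_P(T^{-1}).\tag{A.2}$$

*Step 2: alignment.* By orthogonality and (A.1), the sample means of $F_t\eta_{lt}^\top$ and of $\eta_{kt}\eta_{lt}^\top$, $k\ne l$, are $O_P((NT)^{-1/2})$. With (A.2), this gives
$$Q_{kl}:=\frac1T\sum_t(F_t+\eta_{kt}+\xi_{kt})(F_t+\eta_{lt}+\xi_{lt})^\top=\frac1T\sum_tF_tF_t^\top+o_P(T^{-1/2})+O_P(N^{-1})1\{k=l\}.$$
Put $\Pi_1=I_K$ and $\Pi_l=Q_{1l'}Q_{ll'}^{-1}$ for $l\ge2$. Then $\hat F_t^{(l)}=R_1\Pi_l(F_t+\eta_{lt}+\xi_{lt})$ and $R=R_1\bar\Pi$, where $\bar\Pi\to_PI_K$. The matrices $E_l=\bar\Pi^{-1}\Pi_l-I_K$ satisfy
$$\sum_lE_l=0,\qquad\|E_l\|=o_P(T^{-1/2})+O_P(N^{-1})1\{q=2\}.$$
In particular, $b^2\|E_l\|$ is negligible. Now
$$\zeta_{lt}=\xi_{lt}+E_lF_t+E_l(\eta_{lt}+\xi_{lt}),$$
and the terms $E_lF_t$ cancel in $\bar\zeta_t$. This proves (i) and (ii). Part (i) also gives
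$$\|\eta_l\|_{T,\delta}+\|\zeta_l\|_{T,\delta}=O_P(b^2).\tag{A.3}$$

*Step 3: normalisation.* The matrix in (iii) is the sample mean of $F_t\bar e_t^\top+\bar e_tF_t^\top$ plus a term quadratic in the $e_{lt}$. The linear part is negligible by Step 2. If $m=1$, the quadratic part is $O_P(b^4)$, which is negligible. If $m\ge2$, it is an average of terms $T^{-1}\sum_te_{kt}e_{lt}^\top$ with $k\ne l$. Each of these is $O_P((NT)^{-1/2})+O_P(b^2)\max_l\|\zeta_l\|_{T,2}$, which is negligible. $\square$

**Proof of Theorem 3.2.** For $H\in\mathcal H$ put $A=HR$, so that $H\hat F_t=A(F_t+\bar e_t)$. By Proposition 3.1(iii), $R^{-1}\hat QR^{-\top}\to_P\Sigma_F$. With probability tending to one, the rows of all such $A$ therefore lie in a fixed compact subset of $\mathbb R^K\setminus\{0\}$. Lemmas B.1 and B.2 now give (3.1). They also show that $L$ is continuous, with values in $[-\infty,\infty)$, on the compact set $\mathcal A\times\Theta$.

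Positive rescaling of rows leaves $L$ unchanged. It maps $\mathcal HR$ onto $\mathcal A$ and moves each matrix by $o_P(1)$, uniformly. Hence the rescaled version of $(\check HR,\check\theta)$ maximises $L$ up to $o_P(1)$. By compactness, it approaches $\mathcal M$.

Suppose that the model is correct. For invertible $A$, $L(A,\theta)$ is the expected logarithm of
$$|\det A|\prod_jg_{a_j}(a_j^\top F_{t+p})\,\exp\ell_\theta\big(G_A(A\underline F_t)\big).$$
This is a conditional density for $F_{t+p}$ given the past, and it is the true one at $(I_K,\theta_0)$. By Jensen's inequality, $(A,\theta)\in\mathcal M$ exactly when it equals the true one almost surely.

In that case $\{G_A(AF_t)\}$ is a stationary Markov process with transition density $\exp\ell_\theta$. This density is positive, so it has only one stationary law, namely the S-vine law with parameter $\theta$. $\square$

**Proof of Theorem 3.3.** Given Lemma B.4, the argument follows the pattern of Pakes and Pollard (1989). Let $(H,\theta)\in\mathcal H\times\Theta$ be any random point with $(A,\theta)\to_P(I_K,\theta_0)$, where $A=HR$. Let $\vartheta$ be the corresponding stacked vector.

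Each row of $A$ satisfies $a_j^\top R^{-1}\hat QR^{-\top}a_j=1$. Expanding around $\iota_j$ and using Proposition 3.1(iii) gives
$$A_{jj}-1=-\frac1{2T}\sum_t(F_{jt}^2-1)-\sum_{k\ne j}\Sigma_{F,jk}A_{jk}+o_P(\|a_j-\iota_j\|)+\text{negligible}.\tag{A.4}$$
Thus $\|A-I_K\|=O_P(\|\vartheta\|+\varrho)$. Conversely, the constraint is a quadratic equation in $A_{jj}$. So every random $\vartheta=o_P(1)$ arises from such a point, with probability tending to one.

Put $\bar\psi=\mathbb P_n\psi(\underline F_t)-E\psi(\underline F_t)=O_P(T^{-1/2})$. By Lemma B.4,
$$\Psi(H,\theta)=\bar\psi+J\vartheta+o_P(\|\vartheta\|)+\text{negligible}.\tag{A.5}$$

At the point with $\vartheta=0$, the criterion (2.5) equals $O_P(\varrho)+o_P(b)=o_P(b)$, by (3.2) and (A.5). The minimiser therefore lies within $o_P(1)$ of $(\check H,\check\theta)$. It is thus consistent, and (A.5) applies to it.

The penalty is Lipschitz with constant $b\to0$. Comparing the minimiser with the point $\vartheta=0$ gives
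$$\|\bar\psi+J\hat\vartheta\|\le O_P(\varrho)+o_P(\|\hat\vartheta\|).$$
Since $J$ has full column rank, part (i) follows.

If $N^{q+1}/T\to\infty$, negligible terms are $o_P(T^{-1/2})$. Comparing the minimiser with the point $\vartheta^*=-J^+\bar\psi$ gives $\|\bar\psi+J\hat\vartheta\|\le\|\bar\psi+J\vartheta^*\|+o_P(T^{-1/2})$. The vector $\bar\psi+J\vartheta^*$ is orthogonal to the range of $J$, so
$$\|J(\hat\vartheta-\vartheta^*)\|^2=\|\bar\psi+J\hat\vartheta\|^2-\|\bar\psi+J\vartheta^*\|^2=o_P(T^{-1}).$$
This proves (3.4), and (3.5) follows from (A.4). The summands are geometrically mixing and have moments of order $r/2>2$. Ibragimov's central limit theorem completes part (ii).

Finally, $\tilde F_t-F_t=(\hat A-I_K)F_t+\hat A(\bar\eta_t+\bar\zeta_t)$. Hence
$$\max_t\|\tilde F_t-F_t\|\le O_P(b^2)\max_t\omega_t+O_P(T^{1/\delta}N^{-1/2}).$$
In general $\max_t\omega_t=O_P(T^{1/r})$. In the sub-Gaussian case, Jensen's inequality bounds $E\exp(c\|\varepsilon_t\|^2/N)$, so $\max_t\omega_t=O_P((\log T)^{1/2})$. Part (iii) follows because $b^2\le T^{-1/2}+N^{-1/2}$ and $r\ge\delta$. $\square$

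**Proof of Theorem 3.4.** We first match the moments of two factor laws, a device familiar from functional estimation (e.g., Cai and Low, 2011). We then absorb the remaining difference into the errors.

*Step 1: matching moments.* By Assumption 4(ii), the margins have exponentially bounded tails. Change the parameter to $\theta_0+\tau v$ and the quantile functions to $G_j^{-1}+\sigma_j$, where $\sigma_j\in C_c^\infty(0,1)$. At $\tau=0$ and $\sigma=0$, the derivative of $EP(F_t)$ in the direction $\sigma$ is
$$\sum_jE\big[\partial_jP(F_t)\,\sigma_j(G_j(F_{jt}))\big].$$
By Assumption 4(iii), no non-constant $P$ of degree at most $q$ makes this vanish for all $\sigma$. So the derivative with respect to $\sigma$ of the vector of moments of orders $1,\dots,q$ is surjective.

Restrict $\sigma$ to a finite-dimensional space on which this derivative is bijective. The implicit function theorem gives $\sigma=O(\tau)$ for which those moments do not depend on $\tau$. Let $f_\tau$ be the resulting density of $F_t$, for small $\tau>0$. The margins change only on compact subsets of the $\mathcal I_j$, so Assumption 4(i) gives
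$$|f_\tau-f|\le C\tau f,\qquad\int(f_\tau-f)P=0\quad\text{if }\deg P\le q.\tag{A.6}$$

*Step 2: a representation of $f_\tau-f$.* Consider smooth functions $\varphi$ whose derivatives grow at most polynomially. In one dimension, Assumption 4(ii) gives
$$E\big|\varphi(F_{jt})-\varphi(G_j^{-1}(1/2))\big|\le\int|\varphi'|\min(G_j,1-G_j)\le CE|\varphi'(F_{jt})|.$$
Under the product of the margins, replace one coordinate at a time by an independent copy. This yields $E|\varphi-E\varphi|\le C\sum_jE|\partial_j\varphi|$, a simple case of the inequalities of Bobkov and Houdré (1997).

Choose $P$ of degree at most $q$ so that all derivatives of $\varphi-P$ of orders $0,\dots,q$ have mean zero under the product law. Apply the inequality $q+1$ times. Since $f$ is comparable to the product density, (A.6) gives
$$\Big|\int(f_\tau-f)\varphi\Big|\le C\tau\int f\,|\varphi-P|\le C\tau\sum_{|\alpha|=q+1}\int f\,|\partial^\alpha\varphi|.$$
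By the Hahn–Banach theorem in $L^1(f)$, there are functions $\Gamma_\alpha$ with $|\Gamma_\alpha|\le C\tau$ such that
$$\int(f_\tau-f)\varphi=\sum_{|\alpha|=q+1}\int f\,\Gamma_\alpha\,\partial^\alpha\varphi\qquad\text{for all such }\varphi.\tag{A.7}$$

*Step 3: two joint laws.* Let $h=N^{-1/2}$. For $k=1,2$, let $\mathsf p_k(y\mid x)$ be the density of $m$ independent $\mathcal N(x,kh^2I_K)$ vectors $y=(y_1,\dots,y_m)$. Define $\pi_0(x,y)=f(x)\mathsf p_2(y\mid x)$ and
$$\pi_1(x,y)=\pi_0(x,y)+(f_\tau-f)(x)\,\mathsf p_1(y\mid x)-f(x)\sum_{|\alpha|=q+1}\Gamma_\alpha(x)\,\partial_x^\alpha\mathsf p_1(y\mid x).$$
We have $|\partial_x^\alpha\mathsf p_1|\le Ch^{-|\alpha|}\mathsf p_2$. Taking $\tau=ch^{q+1}$ with $c$ small therefore gives $\pi_0/2\le\pi_1\le3\pi_0/2$. By (A.7) with $\varphi=\mathsf p_1(y\mid\cdot)$, the functions $\pi_0$ and $\pi_1$ have the same $y$-margin. In particular, $\pi_1$ is a probability density.

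Let $\mathsf m(y)$ be affine in each of $y_1,\dots,y_q$, or constant if $q=0$. Then $\int\mathsf m(y)\mathsf p_k(y\mid x)\,dy=\mathsf m(x,\dots,x)$ is a polynomial in $x$ of degree at most $q$. Its derivatives of order $q+1$ vanish, so
$$\int\mathsf m(y)\,\pi_1(x,y)\,dy=f_\tau(x)\,\mathsf m(x,\dots,x).\tag{A.8}$$
Thus $\pi_1$ has $x$-margin $f_\tau$. Moreover, given $x$, any product of coordinates of the $y_l-x$ over distinct $l\le q$ has mean zero.

*Step 4: the panels.* Split the series into $m$ groups of nearly equal size, and let the loadings $\lambda_i$ cycle through $\iota_1,\dots,\iota_K$ in each group. Draw $(F_t,Y_{1t},\dots,Y_{mt})$ independently over $t$, from $\pi_0$ in the first panel and from $\pi_1$ in the second. For $i$ in group $l$, put
$$X_{it}=\lambda_i^\top Y_{lt}+u_{it},\qquad\varepsilon_{it}=\lambda_i^\top(Y_{lt}-F_t)+u_{it},$$
where the $u_{it}$ are standard normal and independent of each other and of everything else. The two panels have the same law.

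Since $\pi_1\le3\pi_0/2$, we have $\|Y_{lt}-F_t\|_{L^k}=O(N^{-1/2})$ for every $k$. This gives the bounds in Assumption 1(iii)–(iv). For $q\ge1$, orthogonality follows from (A.8) and independence over time.

For $q=0$, replace $\Lambda$ in the second panel by $\Lambda\Pi$, where $\Pi=E[Y_{1t}F_t^\top]E[F_tF_t^\top]^{-1}=I_K+O(h)$. The errors become $\Lambda(Y_{1t}-\Pi F_t)+u_t$. They are uncorrelated with $F_t$ and obey the same bounds. For $q\le1$, rescaling the factors and loadings restores the unit diagonal of $\Sigma_F$ without changing the copula. This proves (i).

For (ii), use the pair from (i) when $N^{-(q+1)/2}\ge T^{-1/2}$. Otherwise use $f\mathsf p_2$ and $f_\tau\mathsf p_2$ with $\tau=cT^{-1/2}$, rescaled as above. By (A.6), their $\chi^2$-divergence is at most $Cc^2/T$ per date.

In both cases, for small $c$, the two laws of the sample are within total variation distance $1/2$. Their parameters are at least $c\varrho/2$ apart. Le Cam's two-point argument gives the claim. $\square$

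## Appendix B. Technical lemmas

Fix a compact set $\mathbb K\subset\mathbb R^K\setminus\{0\}$. For $a\in\mathbb K$, put $y_t^\circ=a^\top F_t$ and $y_t=a^\top(F_t+\bar e_t)$. Let $\mathbb G_a$ be the empirical distribution function of the $y^\circ_t$.

Arcones and Yu (1994, Corollary 2.1) show that the empirical process of a stationary, geometrically $\beta$-mixing sequence converges weakly over any bounded permissible VC class. Applied to half-spaces, this gives
$$\Delta_T:=\sup_{a,z}|\mathbb G_a(z)-G_a(z)|=O_P(T^{-1/2}).\tag{B.1}$$
Since $F_t$ has a density, $G_a(z)$ is uniformly continuous on $\mathbb K\times\mathbb R$.

Call a date $t$ *good* if $|y_t-y_t^\circ|\le b$ for all $a\in\mathbb K$. By (A.3) and Markov's inequality, the fraction of dates that are not good is $O_P(b^2)$.

**Lemma B.1.** *Under Assumptions 1 and 2, the last term of (2.2) differs from $E\ell_\theta(G_A(A\underline F_t))$ by $o_P(1)$, uniformly over $\theta$ and over $A=HR$ with rows in $\mathbb K$. The expectation is continuous in $(A,\theta)$.*

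**Proof.** The empirical distribution function of the $y_t$ lies between $\mathbb G_a(z-b)-O_P(b^2)$ and $\mathbb G_a(z+b)+O_P(b^2)$. It therefore converges to $G_a$ uniformly in $(a,z)$, and so do its left limits. On good dates, the normalised rank of $y_t$ is thus $G_a(y_t^\circ)+o_P(1)$, uniformly in $a$ and $t$.

Let $\ell_\theta^\epsilon(u)$ be $\ell_\theta$ evaluated at $u$ clipped to $[\epsilon,1-\epsilon]^d$. This function is bounded and uniformly continuous. The claims for $\ell^\epsilon_\theta$ follow from the preceding paragraph and the uniform ergodic theorem on a compact parameter set.

It remains to remove the clipping. We have
$$|\ell_\theta(u)-\ell^\epsilon_\theta(u)|\le C\sum_{j,s}\{u_{js}(1-u_{js})\}^{-\gamma}\,1\{u\notin[\epsilon,1-\epsilon]^d\}.$$
Take $k\in(1,1/\gamma)$. By Hölder's inequality, the right side has mean at most $C\epsilon^{1-1/k}$ under any law with uniform margins. The same bound holds for its average over the pseudo-observations, because each coordinate takes each value $i/(T+1)$ at most once. Let $\epsilon\to0$. $\square$

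**Lemma B.2.** *Under Assumptions 1 and 2, let $\hat g$ be the kernel estimate from the $y_t$. Then*
$$\sup_{a\in\mathbb K}\Big|\frac1T\sum_t\log\hat g(y_t)-\int g_a\log g_a\Big|\to_P0,$$
*and the integral is finite and continuous in $a$.*

**Proof.** Write $W_b=b^{-1}W(\cdot/b)$ and $\log_\epsilon z=\log\max(z,\epsilon)$ for $0<\epsilon<1$. Let $g^\circ$ be the kernel estimate from the $y_t^\circ$.

*Step 1: factor estimation error.* For good $s$ and $t$,
$$|W_b(y_t-y_s)-W_b(y_t^\circ-y_s^\circ)|\le Cb^{-2}(\|\bar e_s\|+\|\bar e_t\|)\,1\{|y_t^\circ-y_s^\circ|\le3b\}.$$
For other pairs the left side is at most $C/b$. By (B.1), the largest fraction of the $y_t^\circ$ in an interval of length $6b$ is $o_P(1)$. Hence, uniformly in $a$,
$$\frac1T\sum_t|\hat g(y_t)-g^\circ(y_t^\circ)|\le o_P(1)\,b^{-2}\|\bar e\|_{T,1}+O_P(b)=o_P(1).$$

*Step 2: sampling error.* Integration by parts gives $\|g^\circ-W_b*g_a\|_\infty\le C\Delta_T/b=o_P(1)$. The function $\log_\epsilon(W_b*g_a)$ has total variation at most $C/(\epsilon b)$. Its sample mean is therefore within $C\Delta_T/(\epsilon b)$ of its expectation. So for fixed $\epsilon$, uniformly in $a$,
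$$\frac1T\sum_t\log_\epsilon\hat g(y_t)=\int g_a\log_\epsilon(W_b*g_a)+o_P(1).\tag{B.2}$$

*Step 3: small density values.* Let $\mu$ be a probability measure on $\mathbb R$ with $\int|z|\,d\mu\le\mu_1$, and let $0<\lambda<1$. Choose $c$ with $W\ge c$ on $[-c,c]$. Cover $[-\lambda^{-1/2},\lambda^{-1/2}]$ by at most $C\lambda^{-1/2}/b$ intervals of length $cb$.

An interval that contains a point where $W_b*\mu<\lambda$ has mass at most $\lambda b/c$. With Markov's inequality, this gives $\mu\{W_b*\mu<\lambda\}\le C(1+\mu_1)\sqrt\lambda$. Therefore
$$0\le\int(\log_\epsilon-\log)(W_b*\mu)\,d\mu=\int_0^\epsilon\mu\{W_b*\mu<\lambda\}\frac{d\lambda}\lambda\le C(1+\mu_1)\sqrt\epsilon.\tag{B.3}$$
The same bound holds for $b=0$, if $W_0*\mu$ is read as the density of $\mu$. Apply (B.3) to the empirical law of the $y_t$ and to $G_a$. It follows that (B.2) holds with $\log$ in place of $\log_\epsilon$.

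*Step 4: smoothing bias.* Let $a_k\to a$ in $\mathbb K$ and $b_k\to0$, with $b_k=0$ allowed. It remains to show that
$$\int g_{a_k}\log(W_{b_k}*g_{a_k})\to\int g_a\log g_a.$$
Complete $a$ to an invertible matrix $(a,B)$, and let $P_k$ be the law of $(a_k^\top F_t,B^\top F_t)$. Invertible linear maps act continuously on $L^1$, so $P_k$ converges in total variation. Hence $g_{a_k}$ and $W_{b_k}*g_{a_k}$ both tend to $g_a$ in $L^1$.

Apply Fatou's lemma, along subsequences, to $g_{a_k}\{\log_\epsilon(W_{b_k}*g_{a_k})-\log\epsilon\}\ge0$. Together with (B.3), this shows that the lower limit is at least $\int g_a\log g_a>-\infty$.

For the upper limit, let $\mathsf n$ be the standard normal density on $\mathbb R^{K-1}$, and let $\mathrm{KL}$ denote relative entropy. Jensen's inequality and a change of variables give
$$\int g_{a_k}\log(W_{b_k}*g_{a_k})\le\int g_{a_k}\log g_{a_k}=E\log\frac{f(F_t)}{\mathsf n(B^\top F_t)}-\log|\det(a_k,B)|-\mathrm{KL}(P_k\,\|\,g_{a_k}\otimes\mathsf n).$$
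Relative entropy is nonnegative and jointly lower semicontinuous. So the upper limit is at most $\int g_a\log g_a<\infty$. $\square$

**Lemma B.3.** *Let Assumption 1 hold and let $h\in\{1,b\}$. Consider functions $\varphi$ with $\|D^k\varphi\|_\infty\le Ch^{-k}$ for $1\le k\le q+1$. Uniformly over such $\varphi$ and over $A=HR$ with $\|A-I_K\|\le1$,*
$$\big|\tilde{\mathbb P}_H\varphi-\mathbb P_n\varphi(A\underline F_t)-\nu(\varphi)\big|\le\mathcal R(h)+O_P(h^{-2}N^{-1/2})\|A-I_K\|.$$
*Here $\nu(\varphi)$ does not depend on $A$, and $E\nu(\varphi)^2\le C/(h^2NT)$ for each non-random $\varphi$. The quantities $\mathcal R(1)$ and $\mathcal R(b)^2$ are negligible.*

**Proof.** For a polynomial $P$ of degree at most $q$, the sum
$$\sum_Sw_{|S|}D^{|S|}P(x)[\,y_l-x:l\in S\,]$$
does not depend on $x$. Indeed, its derivative in $x$ vanishes term by term, because $w_k=(q-k)w_{k+1}$ and $D^{q+1}P=0$.

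Take $P$ to be the Taylor polynomial of $\varphi$ of degree $q$ at $x$. Then $\|D^k(\varphi-P)(\bar y)\|\le Ch^{-q-1}\|\bar y-x\|^{q+1-k}$ for $k\le q$. Hence
$$\mathcal B\varphi(y_1,\dots,y_m)=\sum_Sw_{|S|}D^{|S|}\varphi(x)[\,y_l-x:l\in S\,]+O\big(h^{-q-1}\max_l\|y_l-x\|^{q+1}\big).$$

Use this with $x=A\underline F_t$ and $y_l-x=A\underline e_{lt}$. Average over $t$, and replace $e_{lt}$ by $\eta_{lt}$ in the sum. The terms with $|S|=1$ depend on the errors only through $\bar e_t$. For the other terms, use the Cauchy–Schwarz inequality and (A.3). The total error is at most
$$\mathcal R(h)=Ch^{-1}\|\bar\zeta\|_{T,2}+\sum_{k=2}^qh^{-k}O_P(b^{2k-2})\max_l\|\zeta_l\|_{T,2}+Ch^{-q-1}\mathcal E,$$
where $\mathcal E=\sum_l\|e_l\|_{T,q+1}^{q+1}=O_P(b^{2q+2})$.

For $q\ge1$ this order shows that $\mathcal E$ is negligible. For $q=0$ the same follows from Proposition 3.1(i)–(ii). So $\mathcal R(1)$ is negligible by Proposition 3.1(ii). By (A.3), the squares of the three terms of $\mathcal R(b)$ are respectively
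$$O_P(\|\bar\zeta\|_{T,2}),\qquad O_P\big(b^2\max_l\|\zeta_l\|_{T,2}\big),\qquad O_P(\mathcal E).$$
All three are negligible.

What remains is $\mathbb P_n\varphi(A\underline F_t)+\nu(\varphi,A)$, where
$$\nu(\varphi,A)=\sum_{S\ne\emptyset}w_{|S|}\,\mathbb P_nD^{|S|}\varphi(A\underline F_t)[\,A\underline\eta_{lt}:l\in S\,].$$
Put $\nu(\varphi)=\nu(\varphi,I_K)$. Each of its summands has mean zero by Definition 2. Each has $L^{\delta/q}$ norm at most $C(h\sqrt N)^{-|S|}$, where $\delta/q>2$ and $h\sqrt N\ge1$. So (A.1) gives the second-moment bound. Finally, the mean value theorem gives
$$|\nu(\varphi,A)-\nu(\varphi)|\le C\|A-I_K\|\sum_{k=1}^qh^{-k-1}\,\mathbb P_n\big\{(1+\|\underline F_t\|)\max_l\|\underline\eta_{lt}\|^k\big\}.$$
By Hölder's inequality, the sum is $O_P(h^{-2}N^{-1/2})$. $\square$

**Lemma B.4.** *Let Assumptions 1–3 hold. Let $(H,\theta)$ be random, with $A=HR$ and $\mathsf d=\|A-I_K\|+\|\theta-\theta_0\|=o_P(1)$. Let $\vartheta$ stack the off-diagonal entries of $A$ and $\theta-\theta_0$. Then*
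$$\Psi(H,\theta)=\mathbb P_n\psi(\underline F_t)-E\psi(\underline F_t)+J\vartheta+o_P(\mathsf d)+\text{negligible}.$$

**Proof.** Write $\approx$ for equality up to $o_P(\mathsf d)$ and negligible terms. Put $\kappa_b=b^{-1}\kappa(\cdot/b)$.

*Step 1: the margins.* We show that, for every compact $\mathcal C\subset\mathcal I_j$,
$$\int_{\mathcal C}\{\tilde G_j(z;H)-G_j(z)\}^2dz\approx0.\tag{B.4}$$
Apply Lemma B.3 with $h=b$ to $\varphi_{j,z}$, noting that $b^{-2}N^{-1/2}\le1$. Squaring and integrating over $z$ gives $\int_{\mathcal C}(\tilde G_j-\kappa_b*\mathbb G_{a_j})^2\approx0$.

Next, by (B.1) and the uniform continuity of $G_a$,
$$\int(\mathbb G_{a_j}-\mathbb G_{\iota_j})^2\le\|\mathbb G_{a_j}-\mathbb G_{\iota_j}\|_\infty\,\|a_j-\iota_j\|\,\|F\|_{T,1}=o_P(\mathsf d).$$
Also $\|\mathbb G_{\iota_j}-G_j\|_\infty^2=O_P(T^{-1})$. Convolution with $\kappa_b$ preserves both bounds up to a constant. Finally, $\sup_{\mathcal C}|\kappa_b*G_j-G_j|^2=O(b^{2m+2})$. Together these bounds prove (B.4).

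*Step 2: the copula term.* Define
$$C^\circ_\theta(u)=\int_{1/2}^{u_1}\cdots\int_{1/2}^{u_d}c_\theta,$$
with $c_\theta=0$ outside the cube. The difference $C_\theta-C_\theta^\circ$ is a sum of bounded functions, each free of at least one coordinate. Since $\phi^\sharp$ integrates to zero in every coordinate, we may replace $C_\theta$ by $C_\theta^\circ$ in (2.4).

The function $C^\circ_\theta(u)$ is bounded by one. It is smooth for $\theta$ near $\theta_0$ and $u$ near the compact set $G(\operatorname{supp}\phi)$. So for $x\in\operatorname{supp}\phi$, its first-order Taylor remainder at $(\theta_0,G(x))$ is at most $C(\|\theta-\theta_0\|^2+\|u-G(x)\|^2)$, for all $\theta\in\Theta$ and $u\in\mathbb R^d$. By (B.4), the integrated remainder is $\approx0$.

In the term that is linear in coordinate $(j,s)$, integrate by parts in the other $d-1$ coordinates. This gives
$$\int\phi^\sharp C_\theta(\tilde G)\approx E\phi(\underline F_t)-J_\theta(\theta-\theta_0)-\sum_j\int\chi_j'(z)\{\tilde G_j(z;H)-G_j(z)\}\,dz.$$
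Here $\chi_j'(z)$ is the sum over $s$ of the integrals of $\partial_{js}\phi(x)\,c_{\theta_0}(G(x))$, at $x_{js}=z$, against the margins of the other coordinates. It therefore has compact support in $\mathcal I_j$ and $m+1$ bounded derivatives.

Integration by parts also gives
$$\int\chi_j'G_j=\chi_j(\infty)-E\chi_j(F_{jt}),\qquad\int\chi_j'(z)\varphi_{j,z}(x)\,dz=\chi_j(\infty)-(\kappa_b*\chi_j)(x_{j0}).$$
The map $\tilde{\mathbb P}_H$ is linear and preserves constants. With $\psi_b(x)=\phi(x)-\sum_j(\kappa_b*\chi_j)(x_{j0})$, we obtain
$$\Psi(H,\theta)\approx\tilde{\mathbb P}_H\psi_b-E\psi(\underline F_t)+J_\theta(\theta-\theta_0).\tag{B.5}$$

*Step 3: the linear term.* The derivatives of $\psi_b$ up to order $m+1$ are bounded uniformly in $b$. Moreover, $\psi_b\to\psi$ and $D\psi_b\to D\psi$ uniformly. Lemma B.3 with $h=1$, a Taylor expansion in $A$ and the ergodic theorem give
$$\tilde{\mathbb P}_H\psi_b\approx\mathbb P_n\psi_b(A\underline F_t)\approx\mathbb P_n\psi_b(\underline F_t)+E\big[D\psi(\underline F_t)B\underline F_t\big]\big|_{B=A-I_K}.$$
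By stationarity and the definition of $\chi_j$, the coefficient of $B_{jk}$ in the expectation is (3.3). It vanishes when $k=j$.

By (A.1), $\mathbb P_n(\psi_b-\psi)(\underline F_t)$ is within $o_P(T^{-1/2})$ of its mean. To bound the mean, we use the smoothness of $\chi_j'$ and $G_j$ together, in the spirit of Newey et al. (2004). The function
$$z\mapsto E\chi_j(F_{jt}+z)=\chi_j(\infty)-\int\chi_j'(v)G_j(v-z)\,dv$$
has $2m+2$ bounded derivatives near zero. The first $m+1$ fall on $G_j$ and, after a change of variable, the others fall on $\chi_j'$.

The vanishing moments of $\kappa$ now give $E(\psi_b-\psi)(\underline F_t)=O(b^{2m+2})$, which is negligible. Substitution in (B.5) completes the proof. $\square$

## Appendix C. Identifying the rotation matrix

The following result uses the differencing method behind the Darmois–Skitovich theorem (see Kagan et al., 1973). Let $\ell^0$ be the log copula density of $F_t$.

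**Proposition C.1.** *Let Assumptions 1(iii), 2(i)–(ii) and 3(i) hold. Suppose that $c_\theta(u)$ is positive and continuously differentiable in $(\theta,u)$ on the closed cube, and that each $g_j$ is positive and continuously differentiable on $\mathbb R$. Suppose also that, for each $j$, the cube $[0,1]^K$ has two edges parallel to the $j$th axis on which the restrictions of $\ell^0$ do not differ by a constant.*

*(i) If $(A,\theta)\in\mathcal M$, then $A$ is a signed permutation matrix.*

*(ii) If the components of $\nabla_\theta\log c_{\theta_0}$ are linearly independent, then $J$ has full column rank for some finite vector $\phi$, and hence for every vector containing it.*

**Proof.** We argue for $j=1$; the other indices are treated in the same way. For a corner $\epsilon\in\{0,1\}^{K-1}$, put
$$\beta_\epsilon(z)=\log g_1(z)+\ell^0(G_1(z),\epsilon).$$
By assumption, $\beta_\epsilon-\beta_{\epsilon'}$ is bounded and non-constant for some $\epsilon,\epsilon'$. Say that $v=(0,v_2,\dots,v_K)$ *points to* $\epsilon$ if $(G_2(\tau v_2),\dots,G_K(\tau v_K))\to\epsilon$ as $\tau\to\infty$. Such vectors form an open orthant of $\{v:v_1=0\}$.

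(i) By the last part of Theorem 3.2, $AF_t$ has a log copula density $\ell^*$ that is continuous on $[0,1]^K$. For almost every $x\in\mathbb R^K$,
$$\sum_j\log g_j(x_j)+\ell^0(G(x))=\log|\det A|+\sum_j\log g_{a_j}(a_j^\top x)+\ell^*(G_A(Ax)).$$

Suppose that no row of $A$ is parallel to $\iota_1$. Given $s\in\mathbb R$, put $h_0=s\iota_1$, and choose $h_j\perp a_j$ with first coordinate $s$. Apply the difference operators with increments $h_0,\dots,h_K$. They remove every marginal term except $\log g_1(x_1)$. The remaining terms are continuous, so the differenced identity holds everywhere.

Evaluate it at $x=z\iota_1+\tau v$, where $v$ points to $\epsilon$ and $a_j^\top v\ne0$ for all $j$. As $\tau\to\infty$, all the shifted arguments of $\ell^*$ tend to the same corner, so its differences tend to zero. Hence the differences of $\beta_\epsilon$ of order $K+1$ and step $s$ vanish.

It follows that $\beta_\epsilon-\beta_{\epsilon'}$ is a bounded polynomial along every arithmetic progression. It is therefore constant, a contradiction. So each $\iota_j$ is parallel to a row of $A$, and the normalisation $A\in\mathcal A$ gives (i).

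(ii) Suppose that $J\vartheta=0$ for every test function. Let $\vartheta$ consist of a matrix $B$ with zero diagonal and a vector $\theta'$. Put $\mu_j(z)=E[(BF_t)_j\mid F_{jt}=z]$, which is bounded and continuously differentiable.

Take a test function of the first block, multiply it by expanding cutoffs in the other blocks, and pass to the limit. The score in $\theta$ is bounded. Integration by parts therefore shows that
$$\sum_j\Big[\Big\{\frac{g_j'(x_j)}{g_j(x_j)}+g_j(x_j)\,\partial_j\ell^0(G(x))\Big\}\{(Bx)_j-\mu_j(x_j)\}-\mu_j'(x_j)\Big]$$
is bounded on $\mathbb R^K$.

Suppose that the first row of $B$ is nonzero. Choose $v$ pointing to $\epsilon$ with $(Bv)_1\ne0$, and put $x=z\iota_1+\tau v$. For $j\ne1$, the $j$th summand is an affine function of $z$ plus a term of order $g_j(\tau v_j)\,\tau$.

Take a second difference in $z$ and divide by $\tau$. Let $\tau\to\infty$ along a sequence on which $\sum_{j\ne1}g_j(\tau v_j)\to0$, which exists by integrability. We find that all second differences of $\beta_\epsilon'$ vanish. Then $\beta_\epsilon-\beta_{\epsilon'}$ is a bounded quadratic, hence constant, a contradiction.

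Thus $B=0$. It follows that $\theta'^\top\nabla_\theta\log c_{\theta_0}=0$, so $\theta'=0$. As $\vartheta$ is finite-dimensional, finitely many test functions already have a trivial common kernel. $\square$

**Proof of Corollary 4.1.** The Frank density with parameter $\varsigma\ne0$ is
$$c(u,v)=\frac{\varsigma e^{-\varsigma(u+v)}}{1-e^{-\varsigma}}\Big\{1-\frac{(1-e^{-\varsigma u})(1-e^{-\varsigma v})}{1-e^{-\varsigma}}\Big\}^{-2},\tag{C.1}$$
and it equals one at $\varsigma=0$. It is positive and smooth in $(\varsigma,u,v)$ on the closed square. Hence $c_\theta$ is positive and smooth on the closed cube. This gives Assumptions 2(i)–(ii) and 3(i)–(ii).

(i) From (C.1), $\log c(u,1)-\log c(u,0)=\varsigma(2u-1)$. By symmetry, the edge condition of Proposition C.1 holds for both factors. The same identity shows that the Frank family is identifiable and has a nonzero score. Since a vine density determines its pair copulas, $A=I_2$ forces $\theta=\theta_0$.

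To check that the scores are linearly independent, suppose that $\theta'^\top\nabla_\theta c_{\theta_0}=0$ with $\theta'\ne0$. Take an edge in the lowest tree on which $\theta'$ is nonzero. The marginal density of the variables in that edge involves only its own pair copula and pair copulas from lower trees. Its logarithmic derivative in the direction $\theta'$ is thus a nonzero multiple of a Frank score, a contradiction. Proposition C.1 now gives the remaining claims in (i).

(ii) Vary the cross-sectional parameter. Then Assumption 4(i) holds, and Assumption 4(ii) holds for the normal law. Let $P$ be a polynomial with $E[\partial_jP(F_t)\mid F_{jt}]=0$ for $j=1,2$, and write $\partial_1P=\sum_kx_1^kP_k(x_2)$. With $\Phi$ the standard normal distribution function,
$$\sum_k\Phi^{-1}(u)^k\alpha_k(u)=0,\qquad\alpha_k(u)=\int_0^1P_k(\Phi^{-1}(v))\,c(u,v)\,dv.$$

Each $\alpha_k$ is analytic near $u=0$. Suppose that they do not all vanish identically there, and divide by the highest power of $u$ that divides all of them. Since $u|\Phi^{-1}(u)|^k\to0$, a nonzero polynomial in $\Phi^{-1}(u)$ would tend to zero as $u\to0$. This is impossible, because $\Phi^{-1}(u)\to-\infty$. So every $\alpha_k$ vanishes near zero.

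Expanding (C.1) in powers of $1-e^{-\varsigma u}$ gives
$$\int_0^1P_k(\Phi^{-1}(v))\,e^{-\varsigma v}(1-e^{-\varsigma v})^i\,dv=0\qquad\text{for all }i\ge0.$$
By the Weierstrass approximation theorem, $P_k=0$ for every $k$. Thus $P$ depends only on $x_2$, and the condition for $j=2$ makes it constant. This proves Assumption 4(iii) for every $q$. $\square$
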